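# Tempered BooVI: Bootstrapped Value Iteration That Is Minimax Optimal up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped value iteration (BooVI) explores by ranking posterior draws of the action-value function. Liu, Cai, Yang and Wang bounded its regret by $\widetilde O(\sqrt{d^3H^4K})$ in linear Markov decision processes with dimension $d$, horizon $H$ and $K$ episodes. Later algorithms reach $\widetilde O(d\sqrt{H^3K})$, which exceeds the known lower bound by a polylogarithmic factor. We close this gap for $\mathrm{poly}(d,H)\le K\le e^d$. A version of BooVI that tempers its posterior has regret $O(d\sqrt{H^3K\log K})$ under arbitrary initial states, and we prove that no algorithm can do better. Under i.i.d. initial states, a modification has regret $O(d\sqrt{H^3K})$, which is also optimal. Both algorithms run in polynomial time and use $\widetilde O(d^2H^2)$ posterior draws in total.

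## 1 Introduction

Linear Markov decision processes (MDPs) [2] are the basic model for exploration with function approximation. Liu et al. [1] showed that they can be explored without an explicit bonus. Their algorithm, BooVI, extrapolates from the mean of many posterior draws through an upper quantile. With probability $1-p$ its regret is $O(\sqrt{d^3H^4K}\log(3dT/p))$, where $T=KH$. The proof uses on the order of $d^6T^4k/p^4$ draws at each step of episode $k$.

The state of the art comes from two lines of work.

- **Optimism with bonuses.** He et al. [3] and Agarwal et al. [4] obtained the leading term $\widetilde O(d\sqrt{H^3K})$ by variance-weighted regression. Zhao et al. [5] made it variance dependent, with remainder $\widetilde O(d^5H^4)$. The known lower bound is $\Omega(d\sqrt{H^3K})$ [6].
- **Posterior sampling.** Ishfaq et al. matched the regret of BooVI with $\widetilde O(d)$ draws per step [7], and later obtained $\widetilde O(dH^2\sqrt K)$ with an optimistically tilted posterior [8].

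These results leave the order of the minimax regret undetermined. The usual analysis multiplies a confidence radius of at least $\sqrt{d\log K}$ [9] by the square root of an elliptical potential of size $d\log K$. In [5], for instance, the radius is of order $\sqrt{d\log^3K}$. We therefore ask: what is the minimax regret of linear MDPs up to constants, and can bootstrapping attain it?

Our main device is to raise the posterior to a power slightly below one after each observation. The exponent is $\exp(-\ell/(16d))$, where $\ell$ is the leverage of the observation. This discards old noise quickly enough to keep the confidence radius at $O(\sqrt d)$, while giving up only a constant fraction of the information gained. We obtain three results.

- Under arbitrary initial states, as in [1], the regret is $O(d\sqrt{H^3K\log K})$. The bound also has a variance-dependent form.
- Every algorithm has regret $\Omega(d\sqrt{H^3K\log K})$ in that setting.
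- Under i.i.d. initial states, including a fixed one, the regret is $O(d\sqrt{H^3K})$.

The table compares the bounds for $\mathrm{poly}(d,H)\le K\le e^d$.

| Result | Leading term | Remainder, up to logarithms |
|---|---|---|
| BooVI [1] | $\sqrt{d^3H^4K}\log K$ | none |
| LSVI-UCB++ [3] | $d\sqrt{H^3K}\,\mathrm{polylog}\,K$ | $d^7H^8$ |
| VA-LSVI-UCB++ [5] | $d\sqrt{H^3K}\,\mathrm{polylog}\,K$ | $d^5H^4$ |
| Theorem 4.2 | $d\sqrt{H^3K\log K}$ | $d^4H^4$ |
| Theorem 4.3 (i.i.d.) | $d\sqrt{H^3K}$ | $d^6H^6$ |
| Lower bound [6] | $d\sqrt{H^3K}$ | |
| Lower bound, Theorem 4.4 | $d\sqrt{H^3K\log K}$ | |

The gain over [1] is a factor $\sqrt{dH\log K}$. The gain over the leading terms of [3, 4, 5] is logarithmic, and the lower bound shows that only constants remain.

**More Related Work.** We take variance weights, monotone and rarely updated value functions, and the decomposition around $V^*$ from [3]. Applying that decomposition to three regression targets, with a variance floor of order $H^2/K$, follows [5]. Weights that grow with the uncertainty come from [10].

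Data-dependent forgetting is classical in adaptive control [11], and discounting is standard in nonstationary bandits [12]. Our exponent is modeled on the inflation step of the ellipsoid method.

For linear contextual bandits, Li et al. [13] proved that a factor $\sqrt{\log K}$ is necessary, and [14] matched it up to iterated logarithms. Our lower bound places their idea of growing feature scales inside a chain like that of [6]. Logarithmic factors have recently been removed for tabular MDPs [15] and for linear bandits with a fixed action set [16].

## 2 Background

**Episodic Markov Decision Process.** An MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, transition kernels $\mathcal P_h$ and reward functions $r_h:\mathcal S\times\mathcal A\to[0,1]$. The kernels and rewards are unknown. For a function $f$ on $\mathcal S$, we write $\mathcal P_hf$ and $\mathbb V_hf$ for the mean and variance of $f(s')$ under $s'\sim\mathcal P_h(\cdot\mid s,a)$. The value functions of a policy are $Q_h^\pi,V_h^\pi$, and the optimal ones are $Q_h^*,V_h^*$.

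In episode $k$, the learner follows a policy $\pi^k$ from a state $s_1^k$ and observes $(s_h^k,a_h^k,r_h^k,s_{h+1}^k)$ for $h\in[H]$. Unless stated otherwise, $s_1^k$ may depend on the MDP and on the entire past. Define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k),\qquad \mathrm{Var}(K)=\sum_{k=1}^K\sum_{h=1}^H[\mathbb V_hV_{h+1}^*](s_h^k,a_h^k).$$

Throughout, $K\ge3$, $L=\log K$ and $R=2H$. We write $x^+=\max\{x,0\}$ and $\mathrm{cl}(x)=\min\{x^+,R\}$. The symbols $O$ and $\lesssim$ hide absolute constants only.

## 3 Tempered Bootstrapped Value Iteration

**Tempered Posterior.** Let $Q(s,a;\omega)$, $\omega\in\mathbb R^d$, parameterize the action-value function. For a target $f:\mathcal S\to[0,R]$, start from $\Pi_h^1(\cdot\mid f)=\mathcal N(0,R^2I_d)$ and set
$$\Pi_h^{k+1}(\omega\mid f)\propto\bigg[\Pi_h^k(\omega\mid f)\exp\bigg\{-\frac{\big(r_h^k+f(s_{h+1}^k)-Q(s_h^k,a_h^k;\omega)\big)^2}{2(\sigma_h^k)^2}\bigg\}\bigg]^{\gamma_h^k}.\tag{3.1}$$
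The noise level $\sigma_h^k$ and the exponent $\gamma_h^k\in(0,1]$ do not depend on $f$. BooVI corresponds to a constant noise level and exponent one.

**Algorithm 1 (Tempered BooVI).** The parameters are $N,\nu,\kappa$. Initialize $\overline Q_h\equiv R$ and $\underline Q_h\equiv0$. At all times, $\overline V_h=\max_a\overline Q_h(\cdot,a)$ and $\underline V_h=\max_a\underline Q_h(\cdot,a)$, and both vanish at $h=H+1$. Episode $k$ proceeds as follows.

1. **Refresh.** Perform this step if $k=1$, or if for some $h$ the leverages $\ell_h^\tau$ recorded since the last refresh sum to at least $1/2$. For $h=H,\dots,1$:
   - Set $f_1=\overline V_{h+1}$, $f_2=\underline V_{h+1}$ and $f_3=\overline V_{h+1}^2/(2R)$.
   - For each $j$, draw $N$ independent parameters from $\Pi_h^k(\cdot\mid f_j)$. Let $\widehat Q_{h,j}$ be the average of the resulting functions $Q(\cdot,\cdot;\omega)$.
   - Let $Q_h^\circ(s,a)$ be the $\lceil\Phi(1)N\rceil$-th smallest sampled value for $f_1$, where $\Phi$ is the standard Gaussian distribution function. Define the *spread* $b_h=(Q_h^\circ-\widehat Q_{h,1})^+$.
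   - Update
$$\overline Q_h\leftarrow\min\{\overline Q_h,\mathrm{cl}(\widehat Q_{h,1}+\nu b_h)\},\qquad \underline Q_h\leftarrow\max\{\underline Q_h,\mathrm{cl}(\widehat Q_{h,2}-\nu b_h)\}.$$
2. **Act.** Follow the policy $\pi^k$ that is greedy for $\overline Q$.
3. **Weigh.** For each $h$, let $b=b_h(s_h^k,a_h^k)$, $z_j=\mathrm{cl}(\widehat Q_{h,j}(s_h^k,a_h^k)-r_h^k)$ and $g=(z_1-z_2)^++4\nu b$. Put
$$v_h^k=(2Rz_3-z_1^2)^++\kappa Rg+b^2+R^2/K.\tag{3.2}$$
Take $(\sigma_h^k)^2=v_h^k$ and $\alpha_h^k=1$, and record
$$\ell_h^k=b^2/(\sigma_h^k)^2,\qquad\gamma_h^k=\exp\big\{-\alpha_h^k\ell_h^k/(16d)\big\}.\tag{3.3}$$

A superscript $k$ marks the functions in use during episode $k$. Apart from the positive part, $\widehat Q_{h,1}+\nu b_h$ is the extrapolation rule of BooVI.

**Algorithm 2 (Modification for i.i.d. Initial States).** The additional parameters are $\zeta$ and $\{\lambda_i\}$. Divide time into epochs $I_i=\{2^i,\dots,2^{i+1}-1\}\cap[K]$, $i\ge0$. Run Algorithm 1 with two changes.

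1. At the start of each epoch, replace every $\overline Q_h$ by $\mathrm{cl}(\overline Q_h+\zeta)$, and then refresh.
2. Let $t_h^i=\min_{k\in I_{i-1}}b_h^k$ pointwise, with $t_h^0\equiv\infty$. For $k\in I_i$, write $t=t_h^i(s_h^k,a_h^k)$. Call step $(k,h)$ *familiar* if $\nu t\le\zeta/H$, and *novel* otherwise. In (3.3) use
$$\big((\sigma_h^k)^2,\alpha_h^k\big)=\begin{cases}(v_h^k+R+\lambda_it,\ 1)&\text{at familiar steps},\\ (L(v_h^k+R),\ 1/L)&\text{at novel steps}.\end{cases}$$

**Remark 3.1 (Computational Cost).** Like BooVI, both algorithms measure uncertainty only through posterior draws. In the linear case, (3.1) is Gaussian, and the running time is polynomial in $d,H,K,|\mathcal A|$ and $\log(1/p)$. By Lemma 5.1, with high probability the whole run uses $O(NdH^2L)=\widetilde O(d^2H^2)$ draws.

## 4 Main Results

**Linear Markov Decision Process.** We work in the model of [1, 2].

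**Assumption 4.1.** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that $\mathcal P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ and $r_h=\langle\phi,\theta_h\rangle$. Moreover, $\|\theta_h\|\le\sqrt d$ and $\|\int f\,\mathrm d\mu_h\|\le\sqrt d\,\|f\|_\infty$ for all bounded measurable $f$.

The last condition is the form in which [1, (5.11)] uses the normalization of $\mu_h$.

**Regret of Tempered BooVI.** Take $Q(s,a;\omega)=\langle\phi(s,a),\omega\rangle$ and fix $p\in(0,1)$. Let
$$\iota=\log(3dT/p),\qquad\chi=\log(HL/p),\qquad\Gamma=24dL,\qquad\rho^2=128d+8\log(36H\Gamma/p).$$
For sufficiently large absolute constants $C_1$ and then $C_2$, set
$$N=\lceil C_1(d+\iota)\rceil,\qquad\nu=8\rho,\qquad\kappa=C_2d^2H\iota^3.$$
Note that $\nu^2=O(d+\chi)$, and that $\chi$ depends on $K$ only through $\log\log K$.

**Theorem 4.2.** Under Assumption 4.1, with probability at least $1-p$, Algorithm 1 satisfies both
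$$\mathrm{Regret}(K)=O\Big(\sqrt{d(d+\chi)H\,\mathrm{Var}(K)\log K}+d^4H^4\iota^5\Big)$$
and
$$\mathrm{Regret}(K)=O\Big(\sqrt{d(d+\chi)H^3K\log K}+d^4H^4\iota^5\Big).$$

*Proof.* See Section 5. □

For Algorithm 2, also set
$$\zeta=\frac1{3\kappa L},\qquad\Psi=\kappa^2\nu^2H^4\Gamma L^2,\qquad U_i=\nu\sqrt{dH^32^i}+\Psi,\qquad\lambda_i=\frac{U_i}{\nu dH}.$$

**Theorem 4.3.** Suppose Assumption 4.1 holds and each $s_1^k$ is drawn from one unknown distribution, independently of the past. With probability at least $1-p$, Algorithm 2 satisfies
$$\mathrm{Regret}(K)=O\Big(\sqrt{d(d+\chi)H^3K}+d^6H^6\iota^{11}\Big).$$

*Proof.* See Appendix C. □

**Theorem 4.4.** Let $d\ge22$ and $H\ge2$. Let $J$ be an integer with $1\le J\le d/8$ and $K\ge32^Jd^2H$. For every algorithm there are an MDP satisfying Assumption 4.1, with $2^{\lfloor d/2\rfloor}$ actions, and a deterministic sequence of initial states such that
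$$\mathbb E[\mathrm{Regret}(K)]=\Omega\big(d\sqrt{H^3KJ}\big).$$
For $J=1$, the initial state is fixed.

*Proof.* See Appendix D. □

**Corollary 4.5.** There is an absolute constant $c$ such that the following holds whenever $d\ge22$, $H\ge2$ and $(dH)^c\le K\le e^d$. The minimax expected regret under Assumption 4.1 is $\Theta(d\sqrt{H^3K\log K})$ for arbitrary initial states, and $\Theta(d\sqrt{H^3K})$ for i.i.d. initial states.

*Proof.* Take $p=1/K$. The failure event contributes at most $H$, we have $\chi,\iota=O(d)$, and the remainders are dominated when $c$ is large. For the lower bounds, use the largest admissible $J$, which is $\Theta(\log K)$, and then $J=1$. □

## 5 Proof of Theorem 4.2

Lemmas 5.1, 5.3 and 5.4 hold for both algorithms and for arbitrary initial states.

**Notation.** Let $x_h^k=\phi(s_h^k,a_h^k)/\sigma_h^k$. The posterior (3.1) is $\mathcal N(\overline\omega_h^k[f],(\Lambda_h^k)^{-1})$, where
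$$\Lambda_h^1=R^{-2}I_d,\qquad\Lambda_h^{k+1}=\gamma_h^k\big(\Lambda_h^k+x_h^k(x_h^k)^\top\big).$$
Write $\|y\|_{k,h}^2=y^\top(\Lambda_h^k)^{-1}y$ and $w_{\tau,k}=\prod_{t=\tau}^{k-1}\gamma_h^t\le1$. By the Cauchy–Schwarz inequality, for any real numbers $y_\tau$,
$$\Big\|\sum_{\tau<k}w_{\tau,k}\,x_h^\tau y_\tau\Big\|_{k,h}^2\le\sum_{\tau<k}y_\tau^2.\tag{5.1}$$
Define the noise vector
$$S_h^k[f]=\sum_{\tau<k}w_{\tau,k}\,x_h^\tau\,\frac{f(s_{h+1}^\tau)-[\mathcal P_hf](s_h^\tau,a_h^\tau)}{\sigma_h^\tau}.$$

If $f$ takes values in $[0,R]$, then $r_h+\mathcal P_hf=\langle\phi,\omega\rangle$ for some $\|\omega\|\le2R\sqrt d$. With $\lambda=w_{1,k}R^{-2}$, we have $\Lambda_h^k(\overline\omega_h^k[f]-\omega)=S_h^k[f]-\lambda\omega$ and $\Lambda_h^k\succeq\lambda I_d$. Hence
$$\big|\langle\phi,\overline\omega_h^k[f]\rangle-r_h-\mathcal P_hf\big|\le\big(\|S_h^k[f]\|_{k,h}+2\sqrt d\big)\|\phi\|_{k,h}.\tag{5.2}$$

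Let $\varsigma=0$ for Algorithm 1 and $\varsigma=1/\kappa$ for Algorithm 2. There are at most $3L$ epochs, so for $\tau\le k$ both algorithms satisfy
$$\underline V_h^k\ge\underline V_h^\tau,\qquad\overline V_h^k\le\overline V_h^\tau+\varsigma,\qquad\alpha_h^k(\sigma_h^k)^2\ge v_h^k+\kappa R\varsigma,\qquad\alpha_h^k,\ell_h^k\le1.\tag{5.3}$$

**Concentration Events.** The first lemma relates the spread to the posterior standard deviation.

**Lemma 5.1.** On an event $\mathcal E$ of probability at least $1-p/3$, the following hold for all $h$ and all $(s,a)$.

1. At a refresh in episode $k$,
$$|\widehat Q_{h,j}^k-\langle\phi,\overline\omega_h^k[f_j]\rangle|\le\tfrac18\|\phi\|_{k,h},\qquad\tfrac34\|\phi\|_{k,h}\le b_h^k\le\tfrac54\|\phi\|_{k,h}.$$
2. In every episode, $b_h^k/2\le\|\phi\|_{k,h}\le2b_h^k$. In particular, $\ell_h^k/4\le\|x_h^k\|_{k,h}^2\le4\ell_h^k$.
3. We have $\sum_k\ell_h^k\le\Gamma$. There are at most $3H\Gamma$ refreshes, and every draw has norm at most $RK(2K+\sqrt N)$.

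*Proof.* See Appendix A. □

The next lemma is the reason for tempering. The squared radius it permits is logarithmic in the total leverage, whereas the usual self-normalized bound is linear in it.

**Lemma 5.2 (Tempered Self-Normalized Bound).** Let $x_k\in\mathbb R^d$ and $\alpha_k,\gamma_k\in(0,1]$ be $\mathcal F_k$-measurable. Let $\eta_k$ be $\mathcal F_{k+1}$-measurable with $\mathbb E[\eta_k\mid\mathcal F_k]=0$. Starting from a fixed $\Lambda_1\succ0$ and $S_1=0$, set
$$\Lambda_{k+1}=\gamma_k(\Lambda_k+x_kx_k^\top),\qquad S_{k+1}=\gamma_k(S_k+x_k\eta_k).$$
Put $q_k=x_k^\top\Lambda_k^{-1}x_k$ and $Z_k=S_k^\top\Lambda_k^{-1}S_k$. Fix $\varrho\ge1$ and $\bar q\ge2$. Call $k$ *regular* if $q_k\eta_k^2\le\varrho^{-2}$ almost surely given $\mathcal F_k$, and
$$\mathbb E[\eta_k^2\mid\mathcal F_k]\le\alpha_k,\qquad\gamma_k\le e^{-\alpha_kq_k/(64d)},\qquad q_k\le4,\qquad\sum_{\tau\le k}q_\tau\le\bar q.$$
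With probability at least $1-\bar q\,e^{16d-\varrho^2/8}$, we have $Z_k\le\varrho^2$ for every $k\le K$ such that all $\tau<k$ are regular.

*Proof.* Suppose $k$ is regular and $Z_k\le\varrho^2$, and drop the index $k$. Let $m=x^\top\Lambda^{-1}S$. The Sherman–Morrison formula gives
$$Z_{k+1}=\gamma\Big(Z+X-\frac{m^2}{1+q}\Big),\qquad X=\frac{2m\eta+q\eta^2}{1+q}.$$
Since $m^2\le qZ$, we have $|m\eta|\le1$. Also $q\eta^2\le1$, so $|X|\le3$. Conditionally on $\mathcal F_k$,
$$\mathbb EX\le\alpha q,\qquad\mathbb EX^2\le\frac{8m^2}{1+q}+2\alpha q.$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb Ee^{X/8}\le\exp\Big\{\frac{m^2}{8(1+q)}+\frac{\alpha q}4\Big\}.$$
The map $y\mapsto y^\gamma$ is concave, so
$$\mathbb E\big[e^{Z_{k+1}/8}\mid\mathcal F_k\big]\le e^{\gamma(Z+2\alpha q)/8}.$$

If $Z\ge128d$, then $Z+2\alpha q\le Z(1+\alpha q/(64d))\le Z/\gamma$, and the right side is at most $e^{Z/8}$. Otherwise it is at most $e^{Z/8}e^{q/4}\le e^{Z/8}+e^{16d}q/2$.

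Stop at the first $k$ that is irregular, has $Z_k>\varrho^2$, or equals $K$. This is a stopping time. The stopped value of $e^{Z/8}$ has expectation at most $1+e^{16d}\bar q/2\le\bar qe^{16d}$, and Markov's inequality finishes the proof. □

**Model Estimation Error.** Define
$$W_h^k=\overline V_h^k-\underline V_h^k,\qquad u_h^k=\big[\mathbb V_hV_{h+1}^*+2\kappa R\,\mathcal P_hW_{h+1}^k\big](s_h^k,a_h^k)+R^2/K.$$

**Lemma 5.3.** There is an event $\mathcal E'$ of probability at least $1-p/3$ such that the following hold on $\mathcal E\cap\mathcal E'$, for all $k,h$. For the three current targets $f_j$ and at every $(s,a)$,
$$|\widehat Q_{h,j}^k-r_h-\mathcal P_hf_j|\le\nu b_h^k/2,\qquad\underline Q_h^k\le Q_h^*\le\overline Q_h^k.\tag{5.4}$$
At the visited pair, with $b=b_h^k(s_h^k,a_h^k)$,
$$\max\big\{\mathbb V_hV_{h+1}^*,\ \kappa R\,\mathcal P_hW_{h+1}^k+R^2/K,\ 4\kappa R\nu b\big\}\le v_h^k\le u_h^k+12\kappa R\nu b+b^2.\tag{5.5}$$

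*Proof.* **From (5.4) to (5.5).** Suppose (5.4) holds at all steps of an episode, and omit indices. Then $|z_j-\mathcal Pf_j|\le\nu b$, so
$$\mathcal PW+2\nu b\le g\le\mathcal PW+6\nu b,\qquad|2Rz_3-z_1^2-\mathbb V\overline V|\le4R\nu b.$$
Both $\mathcal P\overline V^2-\mathcal P(V^*)^2$ and $(\mathcal P\overline V)^2-(\mathcal PV^*)^2$ lie in $[0,2R\,\mathcal PW]$. Thus $|2Rz_3-z_1^2-\mathbb VV^*|\le2Rg$. Now (5.5) follows from (3.2) and $\kappa\ge2$.

**The event $\mathcal E'$.** Consider the deterministic class of all targets that can be built in at most $3H\Gamma$ refreshes from draws obeying the norm bound of Lemma 5.1, together with the zero function. A member is specified by $O(H\Gamma Nd)$ real numbers, the target index, the number of refreshes, and the set of refreshes preceded by an increase of $\zeta$.

Moving each draw by at most $\varepsilon'$ moves a target by at most $(1+2\nu)\varepsilon'$, since averages, order statistics, minima, maxima and clipping are nonexpansive. So the class contains a net $\mathcal C$ of uniform accuracy $\varepsilon=R/(\kappa K)$ with
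$$\log|\mathcal C|=O\big(H\Gamma Nd\log(\kappa\nu NK)\big)=O\big(d^3H\iota^2(\iota+\log C_2)\big).$$
For large $C_2$, this is at most $(\kappa-1)\rho^2/8$.

Fix $h$, and let $f_1^*=f_2^*=V_{h+1}^*$ and $f_3^*=(V_{h+1}^*)^2/(2R)$. Let $\mathcal F_k$ be the history just before $s_{h+1}^k$ is drawn. Apply Lemma 5.2 with $\bar q=4\Gamma$ to the following processes:

- $S_h^k[f_j^*]$, with radius $\rho$;
- $\sqrt\kappa\,S_h^k[f'-f_j^*]$, with radius $\sqrt\kappa\rho$, for each $f'\in\mathcal C$ and its target index $j$.

Each of the two distinct functions $f_j^*$ contributes failure probability at most $p/(9H)$, and so does the whole net. Let $\mathcal E'$ be the event that all these conclusions hold for all $h$.

**Induction.** We prove (5.4) by induction on $k$ and, within a refresh, backward on $h$. Nothing changes between refreshes. At a refresh, choose $f'\in\mathcal C$ within $\varepsilon$ of $f_j$. We check that every $\tau<k$ is regular for both processes.

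The conditions on $q_\tau$ and $\gamma_\tau$ follow from Lemma 5.1 and (3.3).

The map $y\mapsto y^2/(2R)$ is 1-Lipschitz on $[0,R]$. Hence $\mathbb V_hf_j^*\le\mathbb V_hV_{h+1}^*\le\alpha_h^\tau(\sigma_h^\tau)^2$ at $(s_h^\tau,a_h^\tau)$. The induction hypothesis and (5.3) also give $|f'-f_j^*|\le W_{h+1}^\tau+\varsigma+\varepsilon$. By (5.5) for episode $\tau$,
$$\kappa\,\mathbb V_h(f'-f_j^*)\le\kappa R\big(\mathcal P_hW_{h+1}^\tau+\varsigma+\varepsilon\big)\le v_h^\tau+\kappa R\varsigma\le\alpha_h^\tau(\sigma_h^\tau)^2.$$
This verifies the variance conditions.

Finally, $\sqrt{q_\tau}\le2b/\sigma_h^\tau$ and $(\sigma_h^\tau)^2\ge4\kappa R\nu b$. The unscaled noises are bounded by $2R$. Therefore $\sqrt{q_\tau}|\eta_\tau|$ is at most $1/(\kappa\nu)$ for the first process and $1/(\sqrt\kappa\nu)$ for the second, as required.

It follows that $\|S_h^k[f']\|_{k,h}\le2\rho$. By (5.1), $\|S_h^k[f_j-f']\|_{k,h}^2\le4\varepsilon^2K^2/R^2\le1$. Combining (5.2) with Lemma 5.1 gives
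$$|\widehat Q_{h,j}^k-r_h-\mathcal P_hf_j|\le\big(2\rho+2\sqrt d+\tfrac98\big)\cdot\tfrac43b_h^k\le4\rho\,b_h^k.$$
This is the first claim of (5.4). Together with $\underline V_{h+1}^k\le V_{h+1}^*\le\overline V_{h+1}^k$, it shows that the update preserves $\underline Q_h\le Q_h^*\le\overline Q_h$. □

For a set $I$ of episodes, let
$$\beta_h^k=\min\{R,\nu b_h^k\},\qquad B(I)=\sum_{k\in I}\sum_{h=1}^H\beta_h^k(s_h^k,a_h^k),$$
and let $\mathrm{Var}(I)$ be the corresponding part of $\mathrm{Var}(K)$.

**Lemma 5.4 (Cumulative Estimation Error).** There is an event $\mathcal E''$ of probability at least $1-p/6$ such that on $\mathcal E\cap\mathcal E'\cap\mathcal E''$, for $I=[K]$ and for every epoch $I=I_i$,
$$\sum_{k\in I}\big(\overline V_1^k-V_1^{\pi^k}\big)(s_1^k)\lesssim B(I)+H^2\iota,\tag{5.6}$$
$$\sum_{k\in I}\sum_hu_h^k\lesssim\mathrm{Var}(I)+\kappa H^2B(I)+\kappa H^4\iota,\qquad\mathrm{Var}(I)\lesssim H^2|I|+H^3\iota.\tag{5.7}$$

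*Proof.* See Appendix B. □

*Proof of Theorem 4.2.* For nonnegative numbers $b,\ell,u$,
$$b^2\le\ell(u+12\kappa R\nu b+b^2)\quad\Longrightarrow\quad\min\{R,\nu b\}\le\nu\sqrt{2\ell u}+24\kappa R\nu^2\ell.\tag{5.8}$$
If $\ell\le1/2$, this follows by solving the quadratic inequality. Otherwise $R\le2R\ell$.

Work on $\mathcal E\cap\mathcal E'\cap\mathcal E''$, and let $B=B([K])$. By (5.5), we may apply (5.8) at every step. The Cauchy–Schwarz inequality, the bound $\sum_{k,h}\ell_h^k\le H\Gamma$ and (5.7) yield
$$B\lesssim\nu\sqrt{H\Gamma\big(\mathrm{Var}(K)+\kappa H^2B+\kappa H^4\iota\big)}+\kappa\nu^2H^2\Gamma.$$
Solving for $B$ and using $\kappa\ge\iota$, we get
$$B\lesssim\nu\sqrt{H\Gamma\,\mathrm{Var}(K)}+\kappa\nu^2H^3\Gamma.$$
Since $V_1^*\le\overline V_1^k$, (5.6) gives the same bound for the regret. Substituting the parameters proves the first claim. The bound on $\mathrm{Var}(K)$ in (5.7) proves the second. □

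## 6 Conclusion

Tempering lets bootstrapped value iteration attain the minimax regret of linear MDPs up to constants. In the range of Corollary 4.5, arbitrary initial states cost a factor of order $\sqrt{\log K}$ more than i.i.d. ones.

Several regimes are not settled here. Under arbitrary initial states, our upper and lower bounds differ when $\log K\gg d$. The lower bound uses exponentially many actions, so it does not rule out better rates for small action sets. Because of its remainder, Theorem 4.2 improves on [1] only once $K$ exceeds about $d^5H^4$. As in [1], the analysis assumes exact posterior draws.

## A Proof of Lemma 5.1

**Claim 1.** Given everything that precedes a batch of draws, the vectors $\xi_i=(\Lambda_h^k)^{1/2}(\omega_i-\overline\omega_h^k[f_j])$ are independent standard Gaussians. We use two standard facts [17]:

- $\mathbb P(\|\xi_i\|>\sqrt d+t)\le e^{-t^2/2}$.
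- With probability $1-\delta$, the empirical frequencies of all half-spaces are within $O(\sqrt{(d+\log(1/\delta))/N})$ of their probabilities. This is the uniform law for VC classes combined with bounded differences.

There are at most $3T$ batches. For large $C_1$, with probability at least $1-p/3$, every batch satisfies
$$\Big\|\frac1N\sum_i\xi_i\Big\|\le\frac18,\qquad\max_i\|\xi_i\|\le\sqrt N,$$
and has all half-space frequencies accurate to $1/100$. Call this event $\mathcal E$.

Since $\Phi(7/8)+1/100<\Phi(1)<\Phi(9/8)-1/100$, the chosen order statistic of $\{\langle y,\xi_i\rangle\}_i$ lies in $[7/8,9/8]$ for every unit vector $y$. Claim 1 follows.

**Claim 2.** Let $k_0\le k$ be the latest refresh. Then $\sum_{\tau=k_0}^{k-1}\ell_h^\tau<1/2$, and Claim 1 gives $\|x_h^\tau\|_{k_0,h}^2\le\frac{16}9\ell_h^\tau$ for these $\tau$. Hence
$$e^{-1/32}\Lambda_h^{k_0}\preceq\Lambda_h^k\preceq\tfrac{17}9\Lambda_h^{k_0}.$$
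As $b_h^k=b_h^{k_0}$, Claim 2 follows from Claim 1.

**Claim 3.** By Claim 2 and $\ell_h^k\le1$,
$$\log\frac{\det\Lambda_h^{k+1}}{\det\Lambda_h^k}\ge\log\Big(1+\frac{\ell_h^k}4\Big)-\frac{\ell_h^k}{16}\ge\frac{\ell_h^k}5-\frac{\ell_h^k}{16}\ge\frac{\ell_h^k}8.$$
The floor $(\sigma_h^k)^2\ge R^2/K$ gives $\Lambda_h^{K+1}\preceq(1+K^2)\Lambda_h^1$. Thus $\sum_k\ell_h^k\le8d\log(1+K^2)\le\Gamma$.

At most $2H\Gamma$ refreshes are therefore triggered by leverage, and there are at most $3L\le H\Gamma$ others.

The product of all exponents at step $h$ is at least $e^{-\Gamma/(16d)}=K^{-3/2}$, so $\Lambda_h^k\succeq(RK)^{-2}I_d$. The responses are at most $2R$, so (5.1) gives $\|(\Lambda_h^k)^{1/2}\overline\omega_h^k[f_j]\|\le2K$. Together with $\|\xi_i\|\le\sqrt N$, this bounds the draws. □

## B Proof of Lemma 5.4

Let $X_k\in[0,c]$ be an adapted sequence with conditional means $\overline X_k$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. The resulting exponential supermartingales show that, for a fixed interval $I$ and with probability $1-2\delta$,
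$$\sum_{k\in I}X_k\le2\sum_{k\in I}\overline X_k+c\log\frac1\delta,\qquad\sum_{k\in I}\overline X_k\le2\sum_{k\in I}X_k+2c\log\frac1\delta.\tag{B.1}$$

Apply (B.1), conditioning on the past, $\pi^k$ and $s_1^k$, to the trajectory sums of $\beta_h^k$, $(\mathcal P_hW_{h+1}^k)^+$ and $\mathbb V_hV_{h+1}^*$. These sums are bounded by $2H^2$, $2H^2$ and $H^3$. There are $O(L)$ intervals, so a union bound with $\log(1/\delta)=O(\iota)$ defines $\mathcal E''$.

By (5.4) and the update rule, at every $(s,a)$,
$$\overline Q_h^k\le r_h+\mathcal P_h\overline V_{h+1}^k+2\beta_h^k,\qquad\underline Q_h^k\ge r_h+\mathcal P_h\underline V_{h+1}^k-2\beta_h^k.$$
Unrolling these inequalities along the greedy policy $\pi^k$ gives
$$\big(\overline V_1^k-V_1^{\pi^k}\big)(s_1^k)\le2\,\mathbb E_{\pi^k}\sum_h\beta_h^k,\qquad\mathbb E_{\pi^k}\sum_h\mathcal P_hW_{h+1}^k\le4H\,\mathbb E_{\pi^k}\sum_h\beta_h^k.$$
With (B.1), this proves (5.6) and the first part of (5.7).

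For the second part, note that $0\le[\mathcal P_hV_{h+1}^*](s,a)\le V_h^*(s)\le H$. Under any policy,
$$\mathbb E\sum_h\mathbb V_hV_{h+1}^*\le\mathbb E\sum_h\big[(V_h^*)^2-(\mathcal P_hV_{h+1}^*)^2\big]\le2H\,\mathbb E\sum_h\big[V_h^*-\mathcal P_hV_{h+1}^*\big]\le2H^2.$$
One more use of (B.1) completes the proof. □

## C Proof of Theorem 4.3

We show that the familiar steps of each epoch have total leverage $O(dH)$, rather than $O(dHL)$. Work on $\mathcal E\cap\mathcal E'\cap\mathcal E''$ and define
$$B_i=B(I_i),\qquad Y_i=\sum_{k\in I_i}\sum_h\min\big\{\zeta/H,\ \nu t_h^i(s_h^k,a_h^k)\big\},$$
$$G_{i,h}=\frac1d\sum_{k\in I_i:\ (k,h)\text{ familiar}}\ell_h^k,\qquad G_i=\frac1H\sum_hG_{i,h}.$$
Note that $G_0=0$ and $Y_0\le1$.

**Step 1: Bounding $Y_i$.** We use a lower bound on the Bellman surplus, a quantity studied in [18]. Let $i\ge1$ and $k'=2^i-1$.

Just after the increase at the start of $I_{i-1}$, we have $\overline Q_h\ge Q_h^*+\zeta$. Within the epoch, $\overline V$ only decreases. By (5.4),
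$$\overline Q_h^{k'}\ge\min\big\{Q_h^*+\zeta,\ r_h+\mathcal P_h\overline V_{h+1}^{k'}+\nu t_h^i/2\big\}.$$
Let $c_h=\frac12\min\{\zeta/H,\nu t_h^i\}$. Its sum along any trajectory is at most $\zeta$. Backward induction therefore gives $\overline Q_h^{k'}-Q_h^\pi\ge\mathbb E_\pi\sum_{h'\ge h}c_{h'}$ for every policy $\pi$. In particular, for $k\in I_i$,
$$\mathbb E_{\pi^k}\sum_hc_h\le\big(\overline V_1^{k'}-V_1^*\big)(s_1^k)+\big(V_1^*-V_1^{\pi^k}\big)(s_1^k).\tag{C.1}$$

Let $F^k$ be the mean of $(\overline V_1^k-V_1^*)^+$ under the initial distribution. Monotonicity gives $|I_i|F^{k'}\le2\sum_{k\in I_{i-1}}F^k$. Apply (B.1) twice, now conditioning just before $s_1^k$ is drawn, and then use (5.6):
$$\sum_{k\in I_i}\big(\overline V_1^{k'}-V_1^*\big)(s_1^k)\lesssim\sum_{k\in I_{i-1}}\big(\overline V_1^k-V_1^*\big)(s_1^k)+H\iota\lesssim B_{i-1}+H^2\iota.$$
Sum (C.1) over $I_i$, bound its last term by (5.6), and apply (B.1) to $\sum_hc_h$. This gives
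$$Y_i\lesssim B_{i-1}+B_i+H^2\iota.\tag{C.2}$$
We allot total failure probability $p/6$ to these $O(L)$ uses of (B.1).

**Step 2: Bounding $G_i$.** Fix $h$ and $i\ge1$. Novel steps have $\alpha_h^k=1/L$ and total leverage at most $24dL$. So in every epoch
$$\prod_{k\in I_i}\gamma_h^k\ge e^{-G_{i,h}/16-3/2}.\tag{C.3}$$
Thus $\Lambda_h^{2^i}\succeq e^{-G_{i-1,h}/16-3/2}\Lambda_h^k$ for all $k\in I_{i-1}$. By Lemma 5.1,
$$\|\phi\|_{2^i,h}^2\le18\,e^{G_{i-1,h}/16}(t_h^i)^2.$$
A familiar step has $(\sigma_h^k)^2\ge\lambda_it$, and hence $\|x_h^k\|_{2^i,h}^2\le18e^{G_{i-1,h}/16}\,t/\lambda_i$. Let $D_h$ be the sum of $t$ over the familiar steps $(k,h)$ of epoch $i$.

Run the recursion for $\Lambda_h^k$ through $I_i$, starting from $\Lambda_h^{2^i}$ and keeping all exponents, but omit the rank-one terms of novel steps. The resulting matrices are dominated by the true ones. Each familiar rank-one term therefore adds at least $\log(1+\ell_h^k/4)\ge\ell_h^k/5$ to the log determinant. By (C.3), the total increase is at least $dG_{i,h}/8-3d/2$.

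On the other hand, the final matrix is dominated by $\Lambda_h^{2^i}$ plus the familiar rank-one terms. The arithmetic–geometric mean inequality bounds the increase by
$$d\log\Big(1+\frac{18e^{G_{i-1,h}/16}D_h}{d\lambda_i}\Big)\le\frac{dG_{i-1,h}}{16}+d\log\Big(1+\frac{18D_h}{d\lambda_i}\Big).$$
Average over $h$, using concavity, $\sum_hD_h\le Y_i/\nu$ and $\nu dH\lambda_i=U_i$. We obtain
$$G_i\le12+G_{i-1}/2+8\log(1+18Y_i/U_i).\tag{C.4}$$

**Step 3: Bounding $B_i$.** At familiar steps, apply (5.8) with $\ell=\ell_h^k$ and $u=u_h^k+R+\lambda_it$. By (5.7), their contribution to $B_i$ is at most a constant times
$$\nu\sqrt{dHG_i\big(H^22^i+\kappa H^2B_i+\kappa H^4\iota+\lambda_iY_i/\nu\big)}+\kappa\nu^2H^2\Gamma\lesssim\sqrt{G_iU_i(U_i+B_i+Y_i)}+U_i.$$

There are at most $HY_i/\zeta=3\kappa HLY_i$ novel steps. At these, apply (5.8) with $\ell=L\ell_h^k$ and $u=u_h^k+R\lesssim\kappa H^2$. Their contribution is at most a constant times
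$$\nu\sqrt{LH\Gamma\cdot\kappa H^2\cdot\kappa HLY_i}+\kappa\nu^2H^2L\Gamma\le\sqrt{\Psi Y_i}+\Psi.$$
Since $\Psi\le U_i$, together these give
$$B_i\lesssim\sqrt{(1+G_i)\,U_i(U_i+B_i+Y_i)}.\tag{C.5}$$

**Step 4: Closing the recursion.** Let $z=\max_i(U_i+B_i+Y_i)/U_i$, which is finite. By (C.4), $\max_iG_i\le24+16\log(1+18z)$. Then (C.5) gives $B_i/U_i\lesssim\sqrt{z(1+\log z)}$ for all $i$.

Since $U_i$ is increasing and exceeds $H^2\iota$, (C.2) gives the same bound for $Y_i/U_i$. Hence $z\lesssim\sqrt{z(1+\log z)}$, which forces $z=O(1)$. By optimism and (5.6),
$$\mathrm{Regret}(K)\lesssim\sum_iU_i\lesssim\nu\sqrt{dH^3K}+L\Psi.$$
Finally, $\nu^2=O(d+\chi)$ and $L\Psi=O(d^6H^6\iota^{11})$. □

## D Proof of Theorem 4.4

The learner faces $J$ phases, and phase $j$ tests the $j$-th base-4 digit of each unknown parameter.

**Construction.** Let $m=\lfloor d/2\rfloor$, $n=\lfloor K/J\rfloor$ and $\Delta=1/(26\sqrt{nH})$. Since $n\ge K/(2J)\ge16^Jd^2H$,
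$$4^Jm\Delta\le1/(4H).\tag{D.1}$$
An instance is indexed by signs $\epsilon_{h,j}\in\{\pm1\}^m$ for $h\in[H]$ and $j\in[J]$. Put
$$\vartheta_h=\sum_{j\le J}4^{-j}\epsilon_{h,j},\qquad\vartheta_h^{<j}=\sum_{j'<j}4^{-j'}\epsilon_{h,j'},\qquad\vartheta_{H+1}^{<j}=0.$$
All coordinates of these vectors lie in $[-1/3,1/3]$.

The action set is $\{\pm1\}^m$. There are two absorbing states $s_+$ and $s_-$. The other states are the *chain states* $(j,y)$, where $y$ ranges over all possible values of $\vartheta_1^{<j}$. The reward is one at $s_+$ and zero elsewhere. At step $h$, action $a$ leads from $(j,y)$ to
$$(j,\vartheta_{h+1}^{<j})\ \text{ with probability }1-\frac1H,\qquad s_\pm\ \text{ with probability }\frac1{2H}\pm4^j\Delta\langle a,\vartheta_h-y\rangle.$$
By (D.1), the last two probabilities are at least $1/(4H)$.

The phases occur in the order $j=1,\dots,J$. Phase $j$ consists of $n$ episodes starting from $(j,\vartheta_1^{<j})$. Any remaining episodes start from $s_-$.

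**Linearity.** We use $J+m+3\le d$ coordinates and pad with zeros. The features, which are the same for all instances, are
$$\phi((j,y),a)=\big(\tfrac12e_j,\ 4^j\Delta a,\ 4^j\Delta\langle a,y\rangle,\ 0,\ 0\big),$$
with the last two unit vectors assigned to $s_+$ and $s_-$. Their norms are at most one by (D.1). In the same order, the coordinates of $\mu_h$ are:

- $2(1-1/H)\,\delta_{(j,\vartheta_{h+1}^{<j})}+(\delta_{s_+}+\delta_{s_-})/H$, for $j\in[J]$;
- $\vartheta_{h,i}(\delta_{s_+}-\delta_{s_-})$, for $i\in[m]$;
- $\delta_{s_-}-\delta_{s_+}$, then $\delta_{s_+}$, then $\delta_{s_-}$.

Their squared total variations sum to at most $4J+4m/9+6\le d$. The reward parameter is a unit vector. So Assumption 4.1 holds.

**Cost of a mistake.** In phase $j$, the learner is in a chain state at step $h$ with probability $(1-1/H)^{h-1}\ge1/e$, whatever its policy. That state is $(j,\vartheta_h^{<j})$.

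Coordinate $i$ of $4^j(\vartheta_h-\vartheta_h^{<j})$ has sign $\epsilon_{h,j,i}$ and magnitude at least $2/3$. Actions only move probability between $s_+$ and $s_-$, whose values at step $h+1$ differ by $H-h$. Therefore, at this state,
$$V_h^*-Q_h^*(\cdot,a)\ge\tfrac43\Delta(H-h)\sum_{i=1}^m\mathbf 1\{a_i\ne\epsilon_{h,j,i}\}.\tag{D.2}$$

**Frequency of mistakes.** Consider two instances that differ only in $\epsilon_{h,j,i}$. The chain states used in phases $j'\le j$ do not depend on this sign. In such a phase, the instances differ only in the two absorption probabilities at step $h$, each by $2\cdot4^{j'-j}\Delta$.

Use the chain rule and bound Kullback–Leibler divergence by chi-squared divergence. The divergence between the two histories through the end of phase $j$ is at most
$$n\sum_{j'\le j}32H\Delta^2\,16^{j'-j}\le35nH\Delta^2\le\frac1{18}.$$
By Pinsker's inequality, their total variation distance is at most $1/6$.

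Fix an episode of phase $j$. Consider the event that the learner is in a chain state at step $h$ and chooses the wrong $i$-th coordinate. Its probabilities under the two instances sum to at least $1/e-1/6\ge1/5$. Under uniformly random signs, its probability is thus at least $1/10$.

Expected regret equals the expected sum of $V_h^*-Q_h^*$ along the trajectories. By (D.2), its average over instances is at least
$$Jnm\cdot\frac1{10}\cdot\frac43\Delta\cdot\frac{H(H-1)}2=\Omega\big(d\sqrt{H^3KJ}\big).$$
Some instance attains at least this average. □
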